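# The Bandwidth Price of CSI Attacks in Private Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air federated learning (OTA-FL) can attain the accuracy of central differential privacy with a bandwidth that does not grow with the number of devices. This guarantee depends on channel state information (CSI) supplied by the untrusted server. Existing defenses assume that the server distorts the CSI of all devices by one common factor. We remove this assumption and determine the resulting cost. Suppose that $m$ devices without shared secrets train a $d$-dimensional smooth and strongly convex model in $N=\tilde\Omega(d)$ channel uses, and that the server can inflate individual channel gains by up to a factor $\kappa$. For a fixed privacy level and any signal-to-noise ratio between $20\kappa^2$ and a polynomial in $m$, the minimax excess risk is, up to logarithmic factors,
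$$\min\Big\{1,\ \frac{d}{m^2}\cdot\min\Big\{\kappa^2,\ 1+\frac mN\Big\}\Big\}.$$
The lower bound covers all nonlinear and interactive protocols. It shows that under strong attacks, central accuracy requires nearly one channel use per device. The upper bound is attained by a linear analog scheme in which one device audits all channel gains using a single reply from the server.

**Index Terms**—Federated learning, over-the-air computing, differential privacy, CSI attack, minimax lower bound

## 1 Introduction

In federated learning at the wireless edge, a server repeatedly needs the sum of the gradients held by many devices. Over-the-air computing (AirComp) [2] obtains this sum from the superposition of simultaneous transmissions, which has two benefits. First, the cost of an aggregation does not depend on the number $m$ of devices. Second, the noise added by each device protects all the others [3]. OTA-FL can therefore reach the excess risk $\tilde\Theta(d/(m^2\varepsilon^2))$ of a trusted curator under differential privacy (DP) [11]. Protecting each upload separately costs a further factor $m$.

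### 1.1 Challenges and Prior Art

The privacy analyses in [3], [4], [6] require the devices to know their channel gains. Hasırcıoğlu and Gündüz [5] pointed out that devices learn these gains from the server, which can understate them to make the devices transmit more loudly. Tao *et al.* [1] then asked for an algorithm that combines band adaptation, privacy amplification, resilience to this attack and near-optimal utility. Their algorithm PROBE achieves all four.

Both [1] and [5] assume that all CSI values are scaled by the same factor, so that signals and artificial noise grow together. A server that uses device-specific pilots or CSI feedback can instead amplify one victim by a factor $\kappa$. For $\kappa\le\sqrt m$, this multiplies the victim's per-round privacy loss under PROBE by a factor of order $\kappa$. The direct remedies are to add more noise or to use local DP. They inflate the risk by $\min\{\kappa^2,m\}$.

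One might hope to do better with nonlinear coding, modular masks or interactive tests of the server. The known lower bounds do not settle this. The bound in [1] does not involve the channel, and those for over-the-air estimation [7] assume correct CSI. This leaves the following question.

*What accuracy can private OTA-FL achieve with a given bandwidth when the server can forge the CSI of each device separately?*

### 1.2 Main Contributions

For fixed $\varepsilon$, we show that the optimal risk is the central risk multiplied by $\min\{\kappa^2,1+m/N\}$, up to logarithmic factors (Theorem 5).

- **A converse for all protocols (Theorem 4).** The bound allows arbitrary encoders and unlimited feedback. The attack only needs to give one device a constant integer gain. When $\kappa$ is polynomial in $m$, central accuracy requires $N=\tilde\Omega(m)$. Thus the two benefits of AirComp cannot both be kept in full under per-device CSI attacks.
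- **A matching scheme (Theorems 1–3).** The scheme withstands gains chosen adaptively for every device and every channel use. With only $\tilde O(d)$ channel uses, its risk is $\tilde O(d/m^2+1/m)$, compared with $d/m$ under local DP. The extra term has no polynomial dependence on $d$ or $\kappa$. With $\tilde O(d+m)$ channel uses, the scheme attains the central rate.

The converse rests on a linear response lemma (Lemma 3). For $g$ below about $\sqrt{m/N}$, amplifying a typical device by $g$ cannot be detected. Moreover, it multiplies that device's influence on every bounded statistic by about $g$, however nonlinear the protocol is.

Several ingredients come from earlier work. Splitting a heavy item among $g$ players is the reduction from set disjointness to streaming [12]. Its information-theoretic analysis is due to [13] and was made optimal in [14], [15]. Those arguments give indistinguishability, whereas we need a first-order expansion. We combine the expansion with the fingerprinting method [16], [17]. Our scheme borrows cooperative jamming [8], [9], cancelling masks [10], checked preprocessing [18], and the detection of heavy items by grouping [19].

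### 1.3 Organization

Section 2 sets up the model, and Section 3 describes the scheme. Section 4 proves its power, privacy and utility guarantees, followed by the converse. Section 5 concludes.

## 2 Preliminaries

### 2.1 Federated Learning at the Edge

Let $\mathcal W$ be the unit ball of $\mathbb R^d$. The dataset of device $i\in[m]$ defines a local risk $\mathcal L_i$ with $\|\nabla\mathcal L_i\|\le L$ on $\mathcal W$. The global risk $\mathcal L=\frac1m\sum_i\mathcal L_i$ is $\mu$-strongly convex and $\beta$-smooth. We treat $L\ge2$ and $0<\mu\le1\le\beta$ as constants. The excess risk of an output $\hat w\in\mathcal W$ is $\mathbb E\mathcal L(\hat w)-\mathcal L^*$, where $\mathcal L^*=\min_{\mathcal W}\mathcal L$.

This class contains mean estimation. For $v_i\in\{\pm1/\sqrt d\}^d$ and $\bar v=\frac1m\sum_iv_i$,
$$\mathcal L_i(w)=\tfrac12\|w-v_i\|^2\quad\text{gives}\quad\mathcal L(w)-\mathcal L^*=\tfrac12\|w-\bar v\|^2.\tag{1}$$

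### 2.2 Over-the-Air Computing and Communication Model

The uplink has $N$ real channel uses in total. With $p$ orthonormal waveforms per frame, $N$ is $p$ times the number of frames. Each device inverts its perceived channel coefficient, which we regard as a fixed public parameter. If device $i$ intends amplitude $x_{i,s}$ to arrive in use $s$, the server receives
$$y_s=\sum_{i=1}^m h_{i,s}x_{i,s}+z_s,\qquad z_s\overset{\text{iid}}\sim\mathcal N(0,1).\tag{2}$$
Here $h_{i,s}$ is the ratio of the true coefficient to the perceived one.

Before each channel use, the server may send each device any message over a free, noiseless downlink. The symbol $x_{i,s}$ may be any function of the device's data, its coins and the messages it has received. Devices hear only the server. The coins of different parties are independent, so there are no pre-shared secrets. The server can supply public randomness.

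In an *honest run*, all $h_{i,s}=1$ and the server follows the protocol. Utility is measured in honest runs. The protocol has *power $P$* if, in honest runs,
$$\mathbb E\sum_{s=1}^N x_{i,s}^2\le NP\quad\text{for all devices and datasets}.\tag{3}$$

### 2.3 Differential Privacy and Threat Model

A *$\kappa$-attack* is a server strategy that chooses the gains $h_{i,s}\in[1,\kappa]$ and the downlink messages from its coins and past observations. The attack in [1], [5] is the special case of equal gains and an honest downlink. The server's *view* consists of its coins and $y_1,\dots,y_N$.

**Definition 1** (Resilient privacy)**.** A protocol is *$(\varepsilon,\delta,\kappa)$-private* if, for every $\kappa$-attack, every two inputs $\mathcal D,\mathcal D'$ that differ in one device's dataset, and every event $E$,
$$\Pr[\mathrm{view}(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathrm{view}(\mathcal D')\in E]+\delta.$$

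We use the following standard consequence of concentrated DP.

**Lemma 1** (Gaussian composition [20])**.** Suppose that an adversary receives $f_t(\mathcal D)+\xi_t$ for $t\in[T]$. Each $f_t$ may depend on earlier outputs and has $\ell_2$-sensitivity at most $\Delta$. All coordinates of all $\xi_t$ are independent Gaussians of variance at least $\sigma_0^2$. Then for every $\delta'\in(0,1)$ the interaction is $(\rho+2\sqrt{\rho\log(1/\delta')},\delta')$-DP, where $\rho=T\Delta^2/(2\sigma_0^2)$.

### 2.4 Other Notation

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\kappa\ge1$. Logarithms are natural unless marked otherwise. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides constants and polylogarithmic factors.

## 3 The Proposed Method

### 3.1 Audited Over-the-Air Aggregation Rule

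The rule supports $T$ adaptive rounds. At the start of round $t$, device $i$ forms a vector $v_{i,t}\in\mathbb R^q$ with $\|v_{i,t}\|\le1$ from its data and the downlink. The server wants $\sum_iv_{i,t}$. The vectors may be full gradients or gradients sparsified as in [1].

Each device hides its vectors under masks. During a setup phase, the masks are added over the air while device 1, the *auditor*, jams the channel. The auditor later removes its jamming only if the server passes a test. The test is designed to fail if any device's masks were received with too large a gain.

Let $K=Tq$ and $r=\lceil\log_2(8/\delta)\rceil$, and assume $N\ge10rK$. Set
$$M=\min\Big\{m,\Big\lfloor\frac N{10r}\Big\rfloor\Big\},\qquad D=\lceil\log_2(M+K)\rceil,\qquad\zeta=\sqrt{2\log\big(6r(M+K)m^2\big)},$$
$$\tau=2\zeta,\quad\tau_0=\zeta\sqrt{\lceil m/M\rceil+1},\quad H=\min\{\kappa,\,3\tau_0+12D\tau\},\quad\gamma=\frac{\varepsilon}{H\sqrt{72\,T\log(2/\delta)}}.\tag{4}$$

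Split the devices into $M$ groups of size at most $\lceil m/M\rceil$. Fix a full binary tree of depth $D$ with $M+K$ leaves. It has one *audit leaf* for each group and one *data leaf* for each pair $(t,j)\in[T]\times[q]$. A node is *live* for device $i$ unless it is the audit leaf of another group.

**Step 1. Jammed Transmission of Secrets:**

This step is run in $r$ independent copies, called *lanes* and indexed by $\ell$. In each lane, device $i$ draws an independent $a_{i,u}\sim\mathcal N(0,1)$ for every live node $u$, and sets $a_{i,u}=0$ at the other nodes.

Every node and every edge gets one channel use. The device sends $a_{i,u}$ at node $u$ and $a_{i,u}+a_{i,w}$ at edge $\{u,w\}$. In every such use $s$, the auditor also adds an independent pad $\pi_s\sim\mathcal N(0,7\kappa^2)$.

**Step 2. Audit:**

In each lane, the auditor privately computes the check values
$$c_u=\pi_u\quad(u\text{ an audit leaf}),\qquad c_e=\pi_e-\pi_u-\pi_w+\nu_e\quad(e=\{u,w\}\text{ an edge}),$$
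with independent $\nu_e\sim\mathcal N(0,1)$. In one message, the server sends a guess of every check value. An honest server guesses $y_u$ and $y_e-y_u-y_w$, respectively.

The auditor *accepts* if, in all lanes, every leaf guess is within $\tau_0$ and every edge guess is within $\tau$.

**Step 3. Masked Aggregation:**

Coordinate $j$ of round $t$ takes one channel use. Let $u$ be its data leaf. Device $i$ sends
$$\gamma[v_{i,t}]_j-\sum_{\ell=1}^r a^\ell_{i,u}.\tag{5}$$
If the auditor has accepted, it also adds $-\Pi_u$, where $\Pi_u=\sum_\ell\pi_u^\ell+\nu_u$ and $\nu_u\sim\mathcal N(0,1)$ is fresh. The other devices do not need to know the verdict.

**Step 4. Decoding at the Server:**

The server adds the stored value $\sum_\ell y_u^\ell$ to the symbol received in Step 3 and divides by $\gamma$.

**Remark 1** (Role of the two checks)**.** A leaf check bounds a device's gain at a place where it is mixed with only about $m/M$ others. The edge checks force its gain to vary slowly along the tree, which carries this bound to every data leaf. The $M$ audit leaves are therefore paid for once, for all coordinates and rounds. Each secret appears in at most four channel uses of Step 1, so a pad of power $O(\kappa^2)$ keeps it unpredictable.

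### 3.2 OTA-FL Algorithm

**Phase 1. Initialization:** Run Steps 1 and 2 with $q=d$ and $T=\lceil(2\beta/\mu)\log m\rceil$. Set $w_0=0$.

**Phase 2. Model Training:** In round $t$, the server broadcasts $w_{t-1}$. The parties run Steps 3 and 4 on $v_{i,t}=\nabla\mathcal L_i(w_{t-1})/L$, where each device first projects the received model onto $\mathcal W$. The server multiplies the decoded sum by $L/m$ to get a gradient estimate $\hat\nabla_t$. It then sets $w_t=\mathrm{Proj}_{\mathcal W}(w_{t-1}-\hat\nabla_t/\beta)$. The output is $w_T$.

## 4 Main Results

### 4.1 Power and Band Compatibility

**Theorem 1** (Resources)**.** The aggregation rule takes at most $N$ channel uses and has power $20\kappa^2$.

*Proof of Theorem 1.* Step 1 takes $N_0=r(4(M+K)-3)\ge4rK$ uses. The total is $N_0+K\le5r(M+K)\le N$.

A symbol of Step 1 has second moment at most $2+7\kappa^2\le9\kappa^2$. A symbol of Step 3 is a sum of at most three terms, with second moments at most $1$, $r$ and $7\kappa^2r+1$. Its second moment is therefore at most $30\kappa^2r$. The total energy of a device is at most $9\kappa^2N_0+30\kappa^2rK\le20\kappa^2N$. □

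### 4.2 Privacy Guarantees

**Theorem 2** (Privacy under per-device attacks)**.** The aggregation rule is $(\varepsilon,\delta,\kappa)$-private.

*Proof of Theorem 2.* Fix a target device $i$ and an attack. Give the server the receiver noise and the data and coins of all other devices, except for the auditor's variables $\pi$ and $\nu$. Condition on these and on the server's coins.

Let $a$ be the vector of the target's live secrets in all lanes, and let $\lambda_s=h_{i,s}/h_{1,s}\in(0,\kappa]$. The observations of Step 1 are then equivalent to
$$Y_s=\lambda_s\langle\chi_s,a\rangle+\pi_s,$$
where the $0/1$ vector $\chi_s$ marks the secrets sent in use $s$. This includes the case $i=1$, where $\lambda_s=1$. Each $\lambda_s$ is a function of the earlier $Y$'s, and the server's guesses are functions of $Y$.

*(i) The secrets remain uncertain.* The joint density of $(a,Y)$ is proportional to
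$$\exp\Big(-\frac{\|a\|^2}2-\sum_s\frac{(Y_s-\lambda_s\langle\chi_s,a\rangle)^2}{14\kappa^2}\Big).\tag{6}$$
The gains depend only on $Y$. Hence, given $Y$, the vector $a$ is Gaussian with precision matrix $I+\sum_s\lambda_s^2\chi_s\chi_s^\top/(7\kappa^2)$, and its lanes are independent. The tree has maximum degree at most three, so $\sum_s\langle\chi_s,a\rangle^2\le7\|a\|^2$. The conditional covariance of $a$ is therefore at least $\frac12I$.

*(ii) The audit certifies one lane.* Let $u_i$ be the target's audit leaf. Call a lane *sound* if
$$\lambda_{u_i}\le3\tau_0\quad\text{and}\quad|\lambda_e-\lambda_u|\le3\tau\ \text{ for every edge $e$ and every live endpoint $u$ of $e$}.$$
Soundness is determined by $Y$. In each lane,
$$c_{u_i}=Y_{u_i}-\lambda_{u_i}a_{u_i},\qquad c_e=Y_e-Y_u-Y_w-(\lambda_e-\lambda_u)a_u-(\lambda_e-\lambda_w)a_w+\nu_e.\tag{7}$$
Condition on $Y$. By (i) and (7), an unsound lane contains a Gaussian check value whose standard deviation is at least $3/\sqrt2$ times its tolerance. Any guess of this value succeeds with probability at most $2/(3\sqrt\pi)<1/2$. The lanes are conditionally independent, so
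$$\Pr[\text{no lane is sound and the auditor accepts}]\le2^{-r}\le\delta/8.\tag{8}$$

In a sound lane, the path from $u_i$ to a data leaf $u$ has at most $2D$ edges, and all its nodes are live. The gain changes by at most $6\tau$ across each edge. Writing $e$ for the unique edge at $u$, and using $\lambda_s\in(0,\kappa]$, we get
$$\lambda_u\le H,\qquad|\lambda_e-\lambda_u|\le H.\tag{9}$$

*(iii) The masks retain variance.* Consider a modified experiment in which the auditor also rejects whenever no lane is sound. Let $\ell^*$ be the first sound lane, or lane 1 if there is none. Put $\xi_u=a^{\ell^*}_u$ for each data leaf $u$.

Let $V$ consist of $Y$ and all entries of $a$ other than the $\xi_u$. If a sound lane exists, let $V$ also contain all check values and all $\Pi_u$. Then $V$ determines the verdict, and its law does not depend on the target's data.

Suppose that a sound lane exists. The conditional density of $(\xi_u)_u$ given $V$ is proportional to (6) times the densities of the variables $\nu$. The variable $\xi_u$ enters five factors:

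- its prior;
- the observations $Y_u$ and $Y_e$;
- the check $c_e$, which is a known value plus $\nu_e-(\lambda_e-\lambda_u)\xi_u$;
- the value $\Pi_u$, which is a known value plus $\nu_u-\lambda_u\xi_u$.

No factor contains two of the $\xi_u$, because leaves are not adjacent. Thus, given $V$, the $\xi_u$ are independent Gaussians. By (9) and $H\ge1$, their precisions satisfy
$$1+\frac{\lambda_u^2+\lambda_e^2}{7\kappa^2}+(\lambda_e-\lambda_u)^2+\lambda_u^2\le\frac97+2H^2\le4H^2.$$
If no lane is sound, the last two terms on the left are absent and the same bound holds.

*(iv) Composition.* Given $V$, reveal the target's symbols (5) to the server exactly. Everything else it receives in Step 3 is a post-processing of these symbols and $V$. In round $t$, the revealed vector is $\gamma v_{i,t}$ plus a known vector plus fresh independent Gaussian noise of variance at least $1/(4H^2)$.

Apply Lemma 1 with $\Delta=2\gamma$ and $\delta'=\delta/2$. Here
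$$\rho=8T\gamma^2H^2=\frac{\varepsilon^2}{9\log(2/\delta)},$$
so the modified experiment is $(\varepsilon,\delta/2)$-DP. By (8), it differs from the real experiment with probability at most $\delta/8$ on every input. The real experiment is therefore $(\varepsilon,\delta/2+(1+e^\varepsilon)\delta/8)$-DP. Since $1+e^\varepsilon<4$, the claim follows. □

**Remark 2** (What is trusted)**.** The proof does not rely on the receiver noise, or on the secrecy of any device other than the target and the auditor. It also places no restriction on the receiver during Step 3.

### 4.3 Utility Analysis

#### 4.3.1 Upper Bound

**Lemma 2** (Accuracy of the aggregate)**.** In an honest run, the auditor accepts with probability at least $1-m^{-2}$. If the auditor is made to accept always, the decoded vectors equal $\sum_iv_{i,t}$ plus independent $\mathcal N(0,\sigma^2I_q)$ noise, where
$$\sigma^2=\frac{r+2}{\gamma^2}=\tilde O\Big(\frac T{\varepsilon^2}\min\Big\{\kappa^2,1+\frac mN\Big\}\Big).$$

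*Proof of Lemma 2.* An edge guess has error $z_e-z_u-z_w-\nu_e\sim\mathcal N(0,4)$. A leaf guess has a centered Gaussian error of variance at most $\lceil m/M\rceil+1$. There are at most $3r(M+K)$ checks, and each fails with probability at most $2e^{-\zeta^2/2}$. This gives the first claim.

In Step 4, all masks and pads cancel. Before the division by $\gamma$, the remaining error consists of $-\nu_u$ and $r+1$ receiver noise terms. These variables are distinct for distinct leaves. The bound on $\sigma^2$ follows from (4) and $m/M\le\max\{1,20rm/N\}$. □

**Theorem 3** (Excess risk upper bound)**.** Let $N\ge10rTd$ and $P\ge20\kappa^2$. The algorithm of Section 3.2 is $(\varepsilon,\delta,\kappa)$-private, has power $P$, and satisfies
$$\mathbb E\mathcal L(w_T)-\mathcal L^*\le\frac{L^2d\sigma^2}{2\mu m^2}+\frac{4L}{m^2}=\tilde O\Big(\frac d{m^2\varepsilon^2}\min\Big\{\kappa^2,1+\frac mN\Big\}\Big).$$

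*Proof of Theorem 3.* Power and privacy follow from Theorems 1 and 2. Write $\hat\nabla_t=\nabla\mathcal L(w_{t-1})+\xi_t$. The point $w_t$ minimizes the $\beta$-strongly convex function $\langle\hat\nabla_t,w\rangle+\frac\beta2\|w-w_{t-1}\|^2$ over $\mathcal W$. Together with the smoothness and strong convexity of $\mathcal L$, this gives, for every $w\in\mathcal W$,
$$\mathcal L(w_t)\le\mathcal L(w)+\frac{\beta-\mu}2\|w-w_{t-1}\|^2+\langle\xi_t,w-w_t\rangle-\frac\beta2\|w-w_t\|^2.$$
The last two terms sum to at most $\|\xi_t\|^2/(2\beta)$. Take $w=w_{t-1}+\frac\mu\beta(w^*-w_{t-1})$, where $w^*$ is the minimizer. Strong convexity then yields
$$\mathcal L(w_t)-\mathcal L^*\le\Big(1-\frac\mu\beta\Big)\big(\mathcal L(w_{t-1})-\mathcal L^*\big)+\frac{\|\xi_t\|^2}{2\beta}.$$

If the auditor always accepts, then $\mathbb E\|\xi_t\|^2=L^2d\sigma^2/m^2$. The initial gap is at most $2L$, and $(1-\mu/\beta)^T\le m^{-2}$. Unrolling gives the bound with $2L/m^2$ as its second term. A rejection has probability at most $m^{-2}$ and costs at most $2L$. □

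#### 4.3.2 Linear Response of Interactive Protocols

We now describe how an arbitrary protocol reacts when one device is amplified.

Let $\Theta$ be a random variable. Given $\Theta$, let the states $\omega_j^0,\omega_j^1$, $j\in[m]$, be independent, with $\omega_j^0$ and $\omega_j^1$ identically distributed. Consider arbitrary measurable encoders $\phi_{j,s}(\omega)=\phi_{j,s}(\omega,\Theta,y_{<s})$ for $s\in[n]$. Put $\Delta_{j,s}=\phi_{j,s}(\omega_j^1)-\phi_{j,s}(\omega_j^0)$. For a device $i$ and an integer $k\ge0$, generate $y$ recursively by
$$y_s=\sum_{j=1}^m\phi_{j,s}(\omega_j^0)+k\Delta_{i,s}+z_s.\tag{10}$$
Let $Q_{i,k}$ be the law of $(\Theta,\omega_i^0,\omega_i^1,y)$. The cases $k=0$ and $k=1$ are honest runs in which device $i$ has state $\omega_i^0$ and $\omega_i^1$, respectively.

For an integer $g\ge1$, let $G\sim\mathrm{Bin}(g,1/2)$ and $\bar Q_i=\mathbb E_G\,Q_{i,G}$.

**Lemma 3** (Linear response)**.** Suppose that each device has expected energy at most $nP'$ in an honest run. Then there are $\eta_i\ge0$ with $\sum_i\eta_i\le g^2n\log(1+m^2P')$ such that:

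1. every event $E$ determined by $(\Theta,y)$ satisfies $\bar Q_i(E)\le Q_{i,0}(E)+\sqrt{\eta_i/2}$;
2. $\big\|\bar Q_i-Q_{i,0}-\frac g2(Q_{i,1}-Q_{i,0})\big\|_1\le2\eta_i$.

If $g=1$, both statements hold with $\eta_i=0$.

*Proof of Lemma 3.* For $g=1$, the measure in statement 2 vanishes, and $(\Theta,y)$ has the same law under $Q_{i,0}$ and $Q_{i,1}$. This proves the last sentence. For general $g$, we split the channel into $g$ parts.

*(i) The split channel.* Let $\Omega$ consist of $\Theta$ and all states. Draw independent uniform bits $b_j$ and independent uniform labels $J_j\in[g]$. For $l\in[g]$, define
$$Y_{l,s}=\sum_{j:J_j=l}b_j\Delta_{j,s}+z_{l,s},\qquad y_s=\sum_j\phi_{j,s}(\omega_j^0)+\sum_{l=1}^gY_{l,s},\tag{11}$$
with independent $z_{l,s}\sim\mathcal N(0,1/g)$. Then $y$ is an honest run with states $\omega_j^{b_j}$. Put $x_{j,s}=\phi_{j,s}(\omega_j^{b_j})$.

Given $(\Omega,J)$ and the past of $Y$, the variable $Y_{l,s}$ is a known shift of $\sum_{j:J_j=l}x_{j,s}+z_{l,s}$. The Gaussian maximum entropy bound and the concavity of the logarithm give
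$$I(b;Y\mid\Omega,J)\le\sum_{l,s}\frac12\log\Big(1+g\,\mathbb E\Big(\sum_{j:J_j=l}x_{j,s}\Big)^2\Big)\le\frac{gn}2\log(1+m^2P').$$
The last step uses $\sum_l(\sum_{j:J_j=l}x_{j,s})^2\le m\sum_jx_{j,s}^2$.

Define $\eta_i=2g\,I(b_i;Y\mid\Omega,J)$. The bits are independent given $(\Omega,J)$, so $\sum_iI(b_i;Y\mid\Omega,J)\le I(b;Y\mid\Omega,J)$. This proves the bound on $\sum_i\eta_i$.

*(ii) Product structure.* Fix $i$ and condition on $S=(\Omega,J_{-i})$. For $A\subseteq[g]$, let $\mathsf P_A$ be the law of $Y$ when the contribution of device $i$ to $Y_{l,s}$ in (11) is replaced by $\mathbf 1_{l\in A}\Delta_{i,s}$.

Every $\Delta_{j,s}$ is a function of $S$ and the past of $Y$, and different parts use disjoint sets of bits. Hence $\mathsf P_A$ has density $\prod_lf_l(Y;\mathbf 1_{l\in A})$, where
$$f_l(Y;\iota)=\mathbb E_b\prod_{s=1}^n\varphi\Big(Y_{l,s}-\iota\Delta_{i,s}-\sum_{j\ne i:\,J_j=l}b_j\Delta_{j,s}\Big)>0$$
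and $\varphi$ is the $\mathcal N(0,1/g)$ density. Put
$$M_l=\frac12\Big(1+\frac{f_l(Y;1)}{f_l(Y;0)}\Big).$$
Relative to $\mathsf P_\emptyset$, the mixture $\frac12(\mathsf P_\emptyset+\mathsf P_{\{l\}})$ has density $M_l$, and the mixture $\bar{\mathsf P}=2^{-g}\sum_A\mathsf P_A$ has density $\prod_lM_l$.

Let $d_l=\mathbb E_{\mathsf P_\emptyset}[-\log M_l]$, the Kullback–Leibler divergence of $\mathsf P_\emptyset$ from the first mixture. Given $S$ and $J_i=l$, the mutual information between $b_i$ and $Y$ is the average of two divergences, one of which is $d_l$. It is therefore at least $d_l/2$. Averaging over $J_i$ and $S$ gives
$$\mathbb E_S\sum_ld_l\le\eta_i.\tag{12}$$

*(iii) Linearization.* The product form gives $\mathrm{KL}(\mathsf P_\emptyset\|\bar{\mathsf P})=\sum_ld_l$. Let $\psi(x)=x-1-\log x\ge0$. We have the identity
$$\prod_lM_l-1-\sum_l(M_l-1)=\psi\Big(\prod_lM_l\Big)-\sum_l\psi(M_l).$$
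The right side is a difference of two nonnegative terms, each with $\mathsf P_\emptyset$-expectation $\sum_ld_l$. Therefore
$$\Big\|\bar{\mathsf P}-\mathsf P_\emptyset-\frac12\sum_l(\mathsf P_{\{l\}}-\mathsf P_\emptyset)\Big\|_1\le2\sum_ld_l.$$

Now average over $S$ and keep only $(\Theta,\omega_i^0,\omega_i^1,y)$. This maps $\mathsf P_A$ to $Q_{i,|A|}$, and it increases neither the norm nor the divergence. Statement 2 follows from (12). Statement 1 follows from (12) and Pinsker's inequality. □

#### 4.3.3 Lower Bound and Minimax Rate

**Theorem 4** (Lower bound for all protocols)**.** Let $m\ge2\cdot10^4$, $\delta\le1/m$ and $P\ge1$. Put $C=(N+d)\log(1+m^4P)$ and
$$g=\max\Bigg\{1,\ \Bigg\lfloor\min\Bigg\{\kappa,\ \sqrt{\frac{\varepsilon m}{10^4\,C\sqrt{\log m}}}\Bigg\}\Bigg\rfloor\Bigg\}.$$
For every $(\varepsilon,\delta,\kappa)$-private protocol with $N$ channel uses and power $P$, there are inputs $v_i\in\{\pm1/\sqrt d\}^d$ on which the honest output satisfies
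$$\mathbb E\|\hat w-\bar v\|^2\ge10^{-8}\min\Big\{1,\frac{d\,g^2}{m^2\varepsilon^2}\Big\}.$$

*Proof of Theorem 4.* Let $\alpha^2$ be the worst-case mean squared error. We use priors under which the inputs are i.i.d. given their mean $\theta$. Let $\Theta$ consist of $\theta$ and the honest server's coins. Let the state of a device consist of its input and its coins, and write $v_j^0,v_j^1$ for the inputs in $\omega_j^0,\omega_j^1$. Composing the honest downlink with the device algorithms gives encoders $\phi_{j,s}$ as in Lemma 3.

*(i) Making the error observable.* For the analysis only, append $d$ channel uses in which device $j$ sends the coordinates of $m\sqrt d\,v_j$. Let $\tilde W$ be their output divided by $m\sqrt d$. Its noise $\xi$ satisfies $\mathbb E\|\xi\|^2=m^{-2}$. Define
$$\mathbf e=m\hat w-\tilde W.$$
This is a function of $(\Theta,y)$. In an honest run,
$$\mathbb E\|\mathbf e\|^2\le m^2\alpha^2+m^{-2}.\tag{13}$$
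Apply Lemma 3 with $n=N+d$ and $P'=m^2P$. By the choice of $g$,
$$\bar\eta:=\frac1m\sum_i\eta_i\le\frac{10^{-4}\,\varepsilon}{\sqrt{\log m}}.\tag{14}$$

*(ii) The attack.* Fix $i$ and $1\le k\le g$. The real state of device $i$ is $\omega_i^1$. The server gives this device gain $k\le\kappa$ and gives all others gain 1. It draws a dummy state $\omega_i^0$ itself and subtracts $(k-1)\phi_{i,s}(\omega_i^0)$ from each received symbol. It runs the honest server algorithm on the corrected symbols, which follow (10) exactly.

Put $u=v_i^1-\theta$, so that $\|u\|\le2$. In the run (10), define
$$a:=\mathbf e+ku=m\hat w-\sum_{j\ne i}v_j^0-(1-k)v_i^0-k\theta-\xi.$$
Given $\theta$ and the other devices' inputs, $a$ is a randomized function of the attacker's view. For $k=0$, it does not depend on $v_i^1$ at all. Hence, under this conditioning,
$$a\ \text{is $(\varepsilon,\delta)$-DP in }v_i^1\text{ for every }0\le k\le g.\tag{15}$$

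*(iii) Case $\sqrt d/\varepsilon<1000$.* Fix a possible input $v^*$ and draw the inputs uniformly from $\{\pm v^*\}$, so that $\theta=0$. Guess the sign of $v_i^1$ by the sign of $\langle a,v^*\rangle$. By (15), the guess is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)\ge1/4$. A wrong guess implies $\|\mathbf e\|\ge k$. Since $\Pr[G\ge g/2]\ge1/2$, we get $\bar Q_i(\|\mathbf e\|\ge g/2)\ge1/8$.

Choose $i$ with $\eta_i\le\bar\eta$. Statement 1 of Lemma 3, Markov's inequality, (13) and (14) give
$$\frac18\le\frac{4m^2\alpha^2}{g^2}+0.01.$$
Thus $\alpha\ge g/(6m)\ge g\sqrt d/(6000\,m\varepsilon)$, as required.

*(iv) Case $\sqrt d/\varepsilon\ge1000$.* Draw $\theta$ uniformly from $[-1/\sqrt d,1/\sqrt d]^d$. Given $\theta$, let each input have independent coordinates and mean $\theta$. With $W$ the sum of the $m$ inputs, a direct calculation and the Beta posterior give
$$\mathbb E\|u\|^2=\frac23,\qquad\mathbb E[\theta\mid v_1,\dots,v_m]=\frac W{m+2}.\tag{16}$$

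Set
$$\Lambda=\min\Big\{\frac{g\sqrt d}{50\varepsilon},\ \frac m{1000}\Big\}.$$
We have $m\ge2\cdot10^4g$, by assumption if $g=1$ and from $m\ge10^4g^2$ otherwise. Hence $\Lambda\ge20g$. Let $\mathrm{Proj}$ be the projection onto the centered ball of radius $\Lambda$, and define
$$Z=\langle u,\mathrm{Proj}(\mathbf e)\rangle,\qquad A_i(k)=\mathbb E_{Q_{i,k}}Z,\qquad\bar A=\frac1m\sum_i\mathbb E_{\bar Q_i}Z.$$
We show that privacy forces $\bar A$ to be very negative, while linear response prevents this.

*Upper bound on $\bar A$.* Fix $i$ and $k$, and let $X=\langle u,\mathrm{Proj}(a)\rangle$. Define $X'$ in the same way, with the same $u$, but with $a$ generated from a conditionally independent copy of $v_i^1$. By conditional independence and Hoeffding's inequality,
$$\mathbb EX'=0,\qquad\mathbb EX'^2\le\frac{\Lambda^2}d,\qquad\Pr[|X'|>t_0]\le\frac2m\quad\text{for }t_0=\Lambda\sqrt{\frac{2\log m}d}.$$
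Both $X$ and $X'$ are bounded by $2\Lambda$ in absolute value. Integrating (15) over level sets gives
$$\mathbb EX_+\le e^\varepsilon\,\mathbb EX'_++2\Lambda\delta,\qquad\mathbb EX_-\ge e^{-\varepsilon}\,\mathbb EX'_--2\Lambda\delta.$$
Moreover, $\mathbb EX'_+=\mathbb EX'_-\le\Lambda/(2\sqrt d)$. Using (15) once more for the tail, we obtain
$$\mathbb EX\le\frac{2\varepsilon\Lambda}{\sqrt d}+\frac{4\Lambda}m,\qquad\Pr[|X|>t_0]\le\frac7m.\tag{17}$$

Projection is monotone and 1-Lipschitz, and $a=\mathbf e+ku$. Hence $0\le X-Z\le k\|u\|^2\le4g$. If $\|\mathbf e\|\le\Lambda/2$, then both $a$ and $\mathbf e$ lie in the ball, and $X-Z=k\|u\|^2$.

Now take $k=G$. By (16), $\mathbb E[G\|u\|^2]=g/3$. Therefore
$$\mathbb E_{\bar Q_i}Z\le\frac{2\varepsilon\Lambda}{\sqrt d}+\frac{4\Lambda}m-\frac g3+4g\,\bar Q_i(\|\mathbf e\|>\Lambda/2).$$
Statement 1 of Lemma 3, (13) and Jensen's inequality give
$$\bar A\le\frac{2\varepsilon\Lambda}{\sqrt d}+\frac{4\Lambda}m-\frac g3+4g\Big(\frac{4(m^2\alpha^2+1)}{\Lambda^2}+\sqrt{\bar\eta/2}\Big).\tag{18}$$

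*Lower bound on $\bar A$.* Under $Q_{i,0}$ and given $\Theta$, the vector $u$ is centered and independent of $\mathbf e$. Thus $A_i(0)=0$.

Each $Q_{i,1}$ is an honest run, in which $\mathbf e$ is independent of $\theta$ given the inputs. By (16),
$$\sum_iA_i(1)=\mathbb E\langle W-m\theta,\mathrm{Proj}(\mathbf e)\rangle=\frac2{m+2}\,\mathbb E\langle W,\mathrm{Proj}(\mathbf e)\rangle\ge-2\Lambda.$$

Clip $Z$ to $[-R,R]$, where $R=t_0+4g$. By (17) and $|X-Z|\le4g$, clipping changes each $A_i(k)$, $0\le k\le g$, by at most $14\Lambda/m$. The absolute values of the coefficients of $\bar Q_i,Q_{i,0},Q_{i,1}$ in statement 2 of Lemma 3 sum to at most $2g$. Applying that statement to the clipped variable gives
$$\mathbb E_{\bar Q_i}Z\ge\frac g2A_i(1)-2R\eta_i-\frac{28g\Lambda}m.$$
Averaging over $i$ yields
$$\bar A\ge-\frac{29g\Lambda}m-2R\bar\eta.\tag{19}$$

*Conclusion.* Combine (18) and (19) and divide by $g$:
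$$\frac13\le\frac{2\varepsilon\Lambda}{g\sqrt d}+\frac{33\Lambda}m+\frac{2R\bar\eta}g+4\sqrt{\bar\eta/2}+\frac{16}{\Lambda^2}+\frac{16m^2\alpha^2}{\Lambda^2}.$$
We have $R/g\le5\sqrt{\log m}/\varepsilon$. By (14) and the choice of $\Lambda$, the first five terms on the right are at most $0.04$, $0.033$, $0.001$, $0.029$ and $0.04$. The last term is therefore at least $0.19$. Hence
$$\alpha\ge\frac{\Lambda}{10m}=\min\Big\{\frac{g\sqrt d}{500\,m\varepsilon},\ 10^{-4}\Big\}.\qquad\square$$

**Remark 3** (A weak attack suffices)**.** The attack above changes the gain of one device and keeps it constant in time. Its downlink is that of the honest algorithm run on corrected symbols, so it sends no inconsistent broadcasts. Against a protocol without feedback, it does not alter the downlink at all.

We can now state the trade-off. Let $\mathcal R^*$ be the infimum of the worst-case excess risk over the class of Section 2.1, taken over all $(\varepsilon,\delta,\kappa)$-private protocols with $N$ channel uses and power $P$.

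**Theorem 5** (Minimax rate)**.** Fix $c\ge1$. Suppose that $m\ge2\cdot10^4$, $m^{-c}\le\delta\le1/m$ and $20\kappa^2\le P\le m^c$. Suppose also that $N\ge10rTd$, a threshold of order $d\log^2m$. Then
$$\tilde\Omega\Big(\min\Big\{1,\frac d{m^2\varepsilon^2}\min\Big\{\kappa^2,1+\frac{\varepsilon m}N\Big\}\Big\}\Big)\le\mathcal R^*\le\tilde O\Big(\min\Big\{1,\frac d{m^2\varepsilon^2}\min\Big\{\kappa^2,1+\frac mN\Big\}\Big\}\Big).$$
In particular, for every fixed $\varepsilon\in(0,1]$,
$$\mathcal R^*=\tilde\Theta\Big(\min\Big\{1,\ \frac d{m^2}\min\Big\{\kappa^2,\ 1+\frac mN\Big\}\Big\}\Big).$$

*Proof of Theorem 5.* The upper bound is Theorem 3 together with the trivial bound $2L$. For the lower bound, apply Theorem 4 to the instances (1). Since $N\ge d$ and $P\le m^c$, we have $C=O(N\log m)$. Therefore
$$g^2=\Omega\Big(\frac{\min\{\kappa^2,\,1+\varepsilon m/N\}}{\log^{3/2}m}\Big).\qquad\square$$

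**Remark 4** (Three regimes)**.** For fixed $\varepsilon$ and risk below the trivial level, Theorem 5 reads as follows, up to logarithmic factors.

| Channel uses | Optimal excess risk | Interpretation |
|---|---|---|
| $N\le m/\kappa^2$ | $\kappa^2d/m^2$ | Adding noise for the worst-case gain is optimal |
| $m/\kappa^2\le N\le m$ | $d/(mN)$ | Bandwidth, rather than attack strength, sets the risk |
| $N\ge m$ | $d/m^2$ | Central accuracy is attainable |

Under common scaling, the risk bound of [1] does not depend on the band. Under per-device attacks, the risk depends on the total number of channel uses even when the channel is far larger than is needed to carry the gradients.

## 5 Conclusions

For a fixed privacy level, we determined up to logarithmic factors the accuracy of private OTA-FL against a server that forges CSI separately for each device. With $N\le m$ channel uses, a protocol can limit the server's effective amplification to about $\sqrt{m/N}$, and no coding or interaction limits it further.

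Some questions remain. When $\varepsilon$ tends to zero, our two bounds differ by a factor $\varepsilon$ in the term $m/N$. The scheme also needs power of order $\kappa^2$, accurate channel inversion in honest runs, and an auditor that does not collude with the server. The converse holds for every $P\ge1$, and we do not know whether it is tight below power $\kappa^2$.
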